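# Optimal Query Exponents for Signed Maximum Inner Product Search with Gaussian Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Signed $c$-Approximate Maximum Inner Product ($c$-AMIP) search asks for an object that scores at least $c$ times the optimum whenever the optimum is positive. Schemes such as H2-ALSH partition the data by norm and support this step with an average-case argument. We determine what the norms cost, for arbitrary databases of $n$ objects and standard Gaussian queries, when the ratio $c$ and the failure probability $\delta$ are fixed.

There is a transition at $\delta=1/2$. For $\delta>1/2$, the optimal number of inner products per query is $n^{c^2+o(1)}$, whatever the norms. For $\delta<1/2$ and norms within a factor $\Lambda$, the optimal exponent is $1-(2+o(1))\ln(1/c)\ln R_\delta/\ln\Lambda$ as $\Lambda\to\infty$, where $R_\delta$ is an explicit Gaussian constant. For search against $K$ fixed thresholds, the exponent is exactly $\max\{c^2,R_\delta^{-2/K}\}$.

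The upper bounds hold in every dimension and are attained by scanning the answers to sample queries. The lower bounds hold for all algorithms that access the query through adaptive inner products, in dimension linear in $n$. They also hold for data-independent hashing with polynomially many buckets, in every dimension $\omega(\log n)$.

**CCS CONCEPTS:** Information systems → Information retrieval; Theory of computation → Nearest neighbor algorithms.

**KEYWORDS:** Maximum Inner Product Search, Norm Partition, Average-Case Complexity, Lower Bounds

## 1 INTRODUCTION

Let $D\subset\mathbb R^d$ be a database of $n$ objects. Maximum Inner Product (MIP) search receives a query $q$ and looks for an object attaining
$$h(q)=\max_{o\in D}\langle o,q\rangle .$$
It is the retrieval step of many recommendation and classification systems. In $c$-AMIP search, any object with score at least $c\,h(q)$ is acceptable. Scores are signed, so the optimum can be a small difference of large terms. For worst-case queries this makes the problem hard for every $c>0$, under the Orthogonal Vectors conjecture [1].

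Hashing schemes [16, 18] therefore give guarantees that depend on the normalized value of the optimum. Huang et al. [11] sought a guarantee for every $c$. Their scheme, H2-ALSH, divides the data into homocentric shells and indexes each shell separately. They state success probability $1/2-1/e$, to be raised by repetition. However, their analysis treats the angles between the query and the objects as independent and uniform, and their query time bound is $O(n\log n)$.

This leaves two questions. If the query direction is random but the data are arbitrary, is a sublinear guarantee possible for every $c$? And is the number of shells a feature of one algorithm, or a measure of the difficulty of the problem? The usual hashing bounds answer neither. When $d\gg\log n$, a random query is almost orthogonal to every object, and their exponents tend to 1.

We answer both questions. The answers involve the function
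$$\Delta(R)=\max_{x>0}\,\bigl[\Phi(Rx)-\Phi(x)\bigr],\qquad R\ge1,$$
where $\Phi$ is the standard normal distribution function. It increases continuously and strictly from 0 towards $1/2$. Put $R_\delta=\Delta^{-1}(\delta)$ for $\delta<1/2$, and $R_\delta=\infty$ otherwise.

Suppose that queries are standard Gaussian, the dimension is unrestricted, and the failure probability is at most $\delta$. Write the optimal number of inner products per query as $n^{\rho+o(1)}$, with the other parameters fixed. Theorem 5.4 gives the following.

- **Thresholds.** Suppose that the answer must exceed $ct$ whenever the optimum exceeds $t$, for each of $K$ given thresholds $t$. Then
$$\rho=\max\{c^2,\;R_\delta^{-2/K}\}.$$
- **Norm range.** Consider $c$-AMIP search with norms within a factor $\Lambda$. If $\delta>1/2$, then $\rho=c^2$. If $\delta<1/2$, then
$$\rho=1-(2+o(1))\,\frac{\ln(1/c)\,\ln R_\delta}{\ln\Lambda}\qquad(\Lambda\to\infty).$$
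- **Shells.** For $c$-AMIP search on data occupying $K$ dyadic norm shells, and $\delta\le1/4$, we have $\rho=1-\Theta(\delta(1-c)/K)$, with absolute constants.

Thus the success probability stated for H2-ALSH is attainable in sublinear time for random queries on every database. Raising it beyond $1/2$ has a price governed by the number of shells. Repetition does not avoid this price, because the failures are caused by the queries. The $c^2$ branch is the simple part of these results. The main contribution is the second branch and its sharp constant.

Section 2 fixes the problems and tools, and Section 3 describes the index. Sections 4 and 5 prove the upper and lower bounds. Section 6 covers earlier work, and Section 7 lists what remains open.

## 2 PRELIMINARIES

### 2.1 Problem Definition

Objects are nonzero vectors. The query has the law $\gamma=N(0,I_d)$, and $\varphi=\Phi'$. For $S\subseteq D$, let $h_S(q)=\max_{o\in S}\langle o,q\rangle$. Let $o^*(q)$ be the MIP object in $D$, with ties broken by index.

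**Definition 2.1 ($c$-AMIP search).** Given $0<c<1$, an answer $o$ *fails* if $h(q)>0$ and $\langle o,q\rangle<c\,h(q)$.

Nothing is required when $h(q)\le0$, since a negative optimum has no $c$-approximation. Failure depends only on the direction of $q$, so our guarantees for this problem also cover uniformly random directions.

**Definition 2.2 (threshold search).** Given $0<c<1$ and thresholds $t_1,\dots,t_K\ge0$, an answer $o$ *fails* if $h(q)>t_j$ and $\langle o,q\rangle\le ct_j$ for some $j$.

With $K=1$, this is the gap problem for which asymmetric hashing was introduced [18].

The *norm ratio* of $D$ is $\max_o\|o\|/\min_o\|o\|$. Its *shells* are the nonempty sets $D_i=\{o\in D:2^{i-1}<\|o\|\le2^i\}$.

### 2.2 Cost Models

A *probe algorithm* knows the instance and has unlimited space and computation. It learns about $q$ by asking for $\langle v,q\rangle$, for adaptively chosen vectors $v\in\mathbb R^d$, and then outputs an object. Its cost is the maximum number of probes. Random projections, coordinate reads and score evaluations are all probes.

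**Definition 2.3 (optimal exponent).** The optimal exponent of a class of instances is the infimum of all $\rho$ with the following property. For all large $n$, every instance with at most $n$ objects, in any dimension, has a probe algorithm with cost at most $n^\rho$ and failure probability at most $\delta$. The probability is over the query and the algorithm.

We write $\rho_{\rm thr}(c,\delta,K)$ for search with $K$ thresholds. For $c$-AMIP search, we write $\rho_{\rm ratio}(c,\delta,\Lambda)$ when the norm ratio is at most $\Lambda$, and $\rho_{\rm shell}(c,\delta,K)$ when there are at most $K$ shells. Linear scan shows that all three are at most 1.

Our lower bounds also cover *hashing schemes* in the list-of-points sense of [2]. Such a scheme draws $n^{O(1)}$ pairs $(A_l,B_l)$ of Borel subsets of $\mathbb R^d$. The pairs may depend on the thresholds and the norms, but not otherwise on the data. Bucket $l$ stores $D\cap B_l$ and is scanned when $q\in A_l$. The answer must be a scanned object. The cost is the expected number of scanned entries, counted with multiplicity.

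### 2.3 Gaussian Inequalities

We use five published facts.

- **(F1)** [9] If $A,B$ are convex with positive measure and $0<a<1$, then $\Phi^{-1}(\gamma((1-a)A+aB))\ge(1-a)\Phi^{-1}(\gamma(A))+a\Phi^{-1}(\gamma(B))$.
- **(F2)** [13] For measurable $A$ and $z\in\mathbb R^d$, $\gamma(A+z)\ge\Phi(\Phi^{-1}(\gamma(A))-\|z\|)$.
- **(F3)** [14] Under a log-concave density, a closed halfspace containing the centroid has probability at least $1/e$. This applies to $\gamma$ conditioned on a convex set.
- **(F4)** [17] An $L$-Lipschitz function has variance at most $L^2$ under $\gamma$.
- **(F5)** [17] If $y,g$ are jointly Gaussian standard vectors with cross-covariance $\omega I$, where $0\le\omega\le1$, then $\Pr[g\in A,\,y\in B]\le(\gamma(A)\gamma(B))^{1/(1+\omega)}$.

Since $x\varphi(x)$ is unimodal on $(0,\infty)$, intervals have the largest Gaussian mass among sets of a given logarithmic length. Hence, for Borel $E\subset(0,\infty)$,
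$$\int_E\frac{dx}{x}\le\ln R\quad\Longrightarrow\quad\int_E\varphi(x)\,dx\le\Delta(R).\tag{1}$$
Also, $\Phi(2)-\Phi(1/2)>1/4$, and $x\varphi(x)\ge1/10$ on $[1/2,2]$. Therefore
$$\ln R_\delta\le10\,\delta\qquad\text{for }\delta\le1/4.\tag{2}$$

## 3 THE ANSWER CACHE SCHEME

### 3.1 Overview

We first show where the function $\Delta$ comes from.

**Example 3.1.** Take the objects $o_i=(-1;\;x\,e_i/\sqrt{2\ln n})$, and write $q=(X;g)$. The largest coordinate of $g$ is about $\sqrt{2\ln n}$, so $h(q)\approx x-X$. Scanning $n^{a^2}$ objects yields about $ax-X$. If $ax<X<x$, the optimum is positive and the answer is negative. For the worst $x$, this has probability $\Delta(1/a)$.

We prove that no database is worse at a single threshold, provided the right objects are scanned. The error of the index acts like a translation of a convex set of queries. The length of this translation is $(1-a)/a$ times the distance from the origin to the deep points of that set. This reduces the analysis to the intervals of Example 3.1, with one interval per threshold.

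### 3.2 Pre-processing Phase

The parameters are $0<a<1$ and $0<\kappa\le1/10$. Put
$$\lambda=\frac{1-a}{a},\qquad \alpha=\Phi\Bigl(a\,\Phi^{-1}\bigl(\tfrac\kappa n\bigr)+(1-a)\,\Phi^{-1}\bigl(\tfrac\kappa3\bigr)\Bigr),\qquad m=\Bigl\lceil\frac1{\kappa\alpha}\Bigr\rceil .\tag{3}$$
The scheme uses either the trivial partition $\{D\}$ or the partition into shells.

```
Algorithm 1: Indexing
Input: a partition of D and the sample size m.
1  Draw independent sample queries q_1, ..., q_m from γ.
2  For each part P, let S_P be the set of the exact MIP
   objects of q_1, ..., q_m within P.
3  Store the caches S_P and discard all other objects.
```

### 3.3 Query Phase

The query scans every cache and returns the object with the largest score. The scheme does not need to know the thresholds.

## 4 THEORETICAL ANALYSIS

### 4.1 Quality Guarantee

We first analyze a single cache $S$, built for a set $D$ of at most $n$ objects. The *advantage* of an object is
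$$\operatorname{adv}_o(q)=\langle o,q\rangle-h_S(q),$$
which is concave in $q$. Let $\tau$ be the least number with $\gamma\{h_S\le\tau\}\ge1/2+\kappa$.

**Lemma 4.1.** *Each outcome $S$ determines sets $D'\subseteq D$ and $\Omega\subseteq\mathbb R^d$, with $\mathbb E\,\gamma(\Omega)\ge1-2\kappa$, such that every $q\in\Omega$ satisfies:*

1. *$o^*(q)\in D'$;*
2. *if $o\in D'$, $u\in\mathbb R$ and $\gamma\{\operatorname{adv}_o\ge-u\}\ge\kappa/3$, then $\operatorname{adv}_o(q)\le\lambda u$;*
3. *$h(q)-h_S(q)\le\lambda\tau$.*

*Proof.* Put $w(o)=\gamma\{\operatorname{adv}_o>0\}$ and $D'=\{o:w(o)<\alpha\}$. Let $q_0$ and $y$ be two further independent queries. The objects $o^*(q_0),\dots,o^*(q_m)$ are i.i.d. and independent of $y$. At most one of them scores strictly more on $y$ than all the others. Hence $\mathbb E\,w(o^*(q_0))\le1/(m+1)$. By Markov's inequality, $\Pr[o^*(q_0)\notin D']\le\kappa$.

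Fix $o\in D'$, and let $u_o$ be the least $u$ with $\gamma\{\operatorname{adv}_o\ge-u\}\ge\kappa/3$. The sets
$$A=\{\operatorname{adv}_o\ge-u_o\},\qquad B_o=\{\operatorname{adv}_o>\lambda u_o\}$$
are convex. Since $a\lambda=1-a$, concavity gives $\operatorname{adv}_o>0$ on $(1-a)A+aB_o$. If $\gamma(B_o)\ge\kappa/n$, then (F1) gives $w(o)\ge\alpha$, a contradiction. So the sets $B_o$ have total measure at most $\kappa$.

Let $\Omega$ consist of the queries that satisfy item 1 and lie in no $B_o$ with $o\in D'$. This proves items 1 and 2 and the measure bound. Finally, the set $\{y:h_S(y)\le\tau,\ \langle o,y\rangle\ge0\}$ has measure at least $\kappa$, and $\operatorname{adv}_o\ge-\tau$ on it. Item 3 is therefore item 2 with $o=o^*(q)$ and $u=\tau$. □

Item 3 is too weak when the optimum is far below $\tau$. For such queries we use the following construction. Let $L$ be convex with $\gamma(L)\ge\kappa$. Its set of *deep points* $Z(L)$ is the closed convex hull of the Gaussian centroids of all convex subsets of $L$ with measure at least $\kappa$. This set is nonempty and compact, and it grows with $L$.

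**Lemma 4.2.**

1. *For $z\in Z(L)$ and $o\in\mathbb R^d$, $\gamma\{y\in L:\langle o,y\rangle\ge\langle o,z\rangle\}\ge\kappa/3$.*
2. *Suppose that the point $z_0\in Z(L)$ of least norm is nonzero, and let $H=\{y:\langle y,z_0\rangle\ge\|z_0\|^2\}$. Then $Z(L)\subseteq H$ and $\gamma(L\setminus H)<\kappa$.*

*Proof.* For each $\varepsilon>0$, one of the defining centroids $z'$ has $\langle o,z'\rangle\ge\langle o,z\rangle-\varepsilon$. By (F3), the set $\{y\in L:\langle o,y\rangle\ge\langle o,z\rangle-\varepsilon\}$ has measure at least $\kappa/e$. Letting $\varepsilon\downarrow0$ proves item 1.

The inclusion $Z(L)\subseteq H$ is the optimality condition for $z_0$. The set $L\setminus H$ is convex. If its measure were at least $\kappa$, its centroid would be a point of $Z(L)$ outside $H$. □

We now prove the main estimate. Put $L_t=\{h_S\le at\}$. A query $q$ *misses* the threshold $t$ if $q\in L_t$ and $h(q)>t$. A threshold is *critical* if $\kappa\le\gamma(L_t)<1/2+\kappa$.

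**Theorem 4.3.** *Fix $S$, and let $T$ be a countable set of thresholds, at most $K$ of which are critical. The queries in $\Omega$ that miss some $t\in T$ have measure at most $\Delta(a^{-K})+(K+1)\kappa$.*

*Proof.* The sets $L_t$ are nested. Hence all thresholds with $\gamma(L_t)<\kappa$ together account for measure at most $\kappa$. For the other thresholds, put $Z_t=Z(L_t)$.

*Step 1: the error is a translation.* Let $o\in D'$ and $z\in Z_t$. By Lemma 4.2, $\operatorname{adv}_o\ge\langle o,z\rangle-at$ on a set of measure at least $\kappa/3$. For $q\in\Omega\cap L_t$, Lemma 4.1 then gives $\langle o,q\rangle\le at+\lambda(at-\langle o,z\rangle)$. Since $a(1+\lambda)=1$, this reads
$$\langle o,\;q+\lambda z\rangle\le t\qquad(o\in D',\ z\in Z_t,\ q\in\Omega\cap L_t).\tag{4}$$

If $0\in Z_t$, taking $o=o^*(q)$ shows that no query of $\Omega$ misses $t$. If $0\notin Z_t$, Lemma 4.2 gives $\gamma(L_t)<1/2+\kappa$, so $t$ is critical. List the thresholds of this last kind as $t_1<\dots<t_k$, where $k\le K$. Write $L_j,Z_j$ for their sets. Let $z_j$ be the least-norm point of $Z_j$, let $r_j=\|z_j\|>0$, and let $H_j$ be the halfspace from Lemma 4.2.

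*Step 2: two nested families.* Remove all sets $L_j\setminus H_j$ from $\Omega$, and call the remainder $\Omega'$. This costs measure at most $K\kappa$. Let $C_j$ be the convex hull of $\Omega'\cap L_j$. Then $C_j\subseteq H_j$, and by linearity (4) holds with $t=t_j$ for every point of $C_j$. Define
$$O_j=\{y+sz:\ y\in C_j,\ z\in Z_j,\ s\ge0\},$$
$$I_j=\{y+sz:\ y\in C_j,\ z\in Z_j,\ s\ge\lambda\}.$$
These sets are convex, hence measurable, and both families increase with $j$. Because $Z_j$ is convex and lies in $H_j$,
$$O_j+\lambda z_j\subseteq I_j\subseteq O_j\subseteq H_j .\tag{5}$$

Suppose that $q\in\Omega'$ misses $t_j$. Then $q\in C_j\subseteq O_j$. We claim that $q\notin I_j$. Otherwise $q=y+sz$ with $y\in C_j$, $z\in Z_j$ and $s\ge\lambda$. The point $q-\lambda z$ lies on the segment from $y$ to $q$, so it belongs to $C_j$. Applying (4) to this point, with $o=o^*(q)$, gives $h(q)\le t_j$, a contradiction.

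It remains to bound the measure of $U=\bigcup_j(O_j\setminus I_j)$.

*Step 3: reduction to intervals.* Define $x_j$ by $\gamma(O_j)=\Phi(-x_j)$, and put $O_0=\emptyset$ and $x_0=\infty$. Then $x_0\ge x_1\ge\dots\ge x_k$. Since $O_j\subseteq H_j$, we have $x_j\ge r_j$. By (5) and (F2),
$$\gamma(I_j)\ge\Phi(-x_j-\lambda r_j)\ge\Phi(-x_j/a).$$

Assign each point of $U$ to the first $j$ for which it lies in $O_j\setminus I_j$. It then lies outside $O_{j-1}$, because $I_{j-1}\subseteq I_j$. Therefore
$$\gamma(U)\le\sum_{j=1}^k\bigl[\gamma(O_j)-\max\{\gamma(I_j),\gamma(O_{j-1})\}\bigr]\le\sum_{j=1}^k\int_{x_j}^{\min\{x_j/a,\;x_{j-1}\}}\varphi(x)\,dx .$$
Terms with $x_j=\infty$ vanish. The other intervals lie in $(0,\infty)$ and have disjoint interiors. Each has logarithmic length at most $\ln(1/a)$. By (1), $\gamma(U)\le\Delta(a^{-K})$. □

To pass from thresholds to ratios, we must bound the probability of a tiny positive optimum. The first part of the next lemma is the monotonicity argument of [7].

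**Lemma 4.4.** *Let $\hat h(q)=\max_{v\in V}\langle v,q\rangle$ for a finite set $V$ of unit vectors, and let $\hat\tau>0$ be its $0.6$-quantile. For $0<s\le1$ and $\zeta>0$,*
$$\Pr[0<\hat h\le s]\le3s\Pr[\hat h\le2],\qquad\Pr[0<\hat h\le\zeta\hat\tau]\le15\zeta .$$

*Proof.* Let $\pi_v(x)$ be the probability that $v$ is the maximizer, given $\langle v,q\rangle=x$. It is nondecreasing, since $\langle v-v',v\rangle\ge0$ for all $v'\in V$. The density of $\hat h$ is $\varphi\sum_v\pi_v$. Comparing $(0,s]$ with $(1,2]$, and using $\varphi(0)<3(\Phi(2)-\Phi(1))$, gives the first bound.

By (F4) and Chebyshev's inequality, $\mathbb E\hat h\ge\hat\tau-2$. Hence $\Pr[\hat h\le x]\le(\hat\tau-2-x)^{-2}$ for $x<\hat\tau-2$. In particular, $\hat\tau\Pr[\hat h\le2]\le5$, which proves the second bound when $\zeta\hat\tau\le1$. Otherwise we may assume $\zeta<1/15$, so that $\hat\tau>1/\zeta>15$. Then $\Pr[\hat h\le\zeta\hat\tau]\le4/\hat\tau^2\le15\zeta$. □

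**Theorem 4.5.** *Let $0<c<a<1$, and let the query be standard Gaussian. With the trivial partition, the scheme fails with probability at most*

1. *$\Delta(a^{-K})+(K+3)\kappa$ for search with $K$ thresholds;*
2. *$1/2+3\kappa$ for $c$-AMIP search on any database;*
3. *$\Delta(a^{-K_\Lambda})+(K_\Lambda+6)\kappa$ for $c$-AMIP search with norm ratio at most $\Lambda$, where*
$$K_\Lambda=1+\frac{\ln\bigl(1+2\Lambda a^{-1}\kappa^{-3/2}\bigr)}{\ln(a/c)} .$$

*With the shell partition, it fails with probability at most*

4. *$K\bigl(2\kappa+30\lambda/(1-c)\bigr)$ for $c$-AMIP search on data with $K$ shells.*

*Proof.* (1) A failure is a miss, because $ct\le at$. Apply Theorem 4.3 and add $2\kappa$ for queries outside $\Omega$.

(2) If $q\in\Omega$ and $h_S(q)\ge\tau$, Lemma 4.1 gives $h(q)\le(1+\lambda)h_S(q)=h_S(q)/a$. So $q$ succeeds. Moreover, $\gamma\{h_S<\tau\}\le1/2+\kappa$.

(3) Scale the norms into $[1,\Lambda]$, and let $\hat h$ be the maximum over the normalized objects. If $h>0$, then $h\ge\hat h>0$. By Lemma 4.4, $\Pr[0<h\le\kappa]\le3\kappa$.

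Take $t_j=\kappa(a/c)^j$ for $j\ge0$. A failing query with $t_j<h\le t_{j+1}$ has $h_S<ct_{j+1}=at_j$, so it misses $t_j$.

The function $h_S$ is $\Lambda$-Lipschitz. By (F4) and Chebyshev's inequality, every critical threshold satisfies $|at_j-\mathbb E h_S|\le\Lambda/\sqrt\kappa$. The numbers $at_j$ are at least $a\kappa$ and grow by the factor $a/c$. So at most $K_\Lambda$ thresholds are critical, and Theorem 4.3 completes the bound.

(4) For the shell $D_i$, let $h_i$ be its optimum. Let $\hat h_i$ and $\hat\tau_i$ refer to its normalized objects. Since $h_i\le2^i\max\{\hat h_i,0\}$, the quantile $\tau$ of its cache is at most $2^i\hat\tau_i$. Except with probability $2K\kappa$, Lemma 4.1(3) holds in every shell.

Suppose that such a query fails, with $o^*(q)\in D_i$. Then $(1-c)h_i<\lambda2^i\hat\tau_i$ and $h_i\ge2^{i-1}\hat h_i>0$. Thus
$$0<\hat h_i<\frac{2\lambda}{1-c}\,\hat\tau_i .$$
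By Lemma 4.4, this has probability at most $30\lambda/(1-c)$. Sum over the shells. □

### 4.2 Space and Query Time Complexities

Fix $a$ and $\kappa$. We have $\Phi^{-1}(\kappa/n)\sim-\sqrt{2\ln n}$, and $\ln\Phi(-x)\sim-x^2/2$ as $x\to\infty$. So (3) gives $m=n^{a^2+o(1)}$. With a fixed number of parts, the space and query time are $d\,n^{a^2+o(1)}$, and indexing takes $d\,n^{1+a^2+o(1)}$ arithmetic operations.

**Corollary 4.6.** *Let $0<c,\delta<1$.*

1. *$\rho_{\rm thr}\le\max\{c^2,R_\delta^{-2/K}\}$.*
2. *If $\delta>1/2$, then $\rho_{\rm ratio}(c,\delta,\infty)\le c^2$.*
3. *If $\delta<1/2$, then $\rho_{\rm ratio}\le1-(2-o(1))\ln(1/c)\ln R_\delta/\ln\Lambda$ as $\Lambda\to\infty$.*
4. *If $\delta\le1/4$, then $\rho_{\rm shell}\le1-\delta(1-c)/(60K)$.*

*Proof.* Apply the matching part of Theorem 4.5. For (1), take any $a$ with $\max\{c,R_\delta^{-1/K}\}<a<1$. Then $\Delta(a^{-K})<\delta$, and a small $\kappa$ suffices. For (2), take any $a\in(c,1)$ and a small $\kappa$.

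For (3), fix $\varepsilon\in(0,1)$ and put
$$\kappa=(\ln\Lambda)^{-2},\qquad\ln\frac1a=(1-\varepsilon)\frac{\ln(1/c)\ln R_\delta}{\ln\Lambda}.$$
As $\Lambda\to\infty$, we have $K_\Lambda\sim\ln\Lambda/\ln(1/c)$. The failure bound tends to $\Delta(R_\delta^{1-\varepsilon})<\delta$. Hence $\rho_{\rm ratio}\le a^2$ for large $\Lambda$, and $\varepsilon$ was arbitrary.

For (4), take $\kappa=\delta/(4K)$ and $\lambda=\delta(1-c)/(60K)$. The failure bound is $\delta$, and $a^2=(1+\lambda)^{-2}\le1-\lambda$. □

## 5 LOWER BOUNDS

### 5.1 Hard Instances

Fix $K$, scales $\sigma_0,\dots,\sigma_{K-1}>0$ and offsets $x_0,\dots,x_{K-1}>0$. Let $N=\lfloor n/K\rfloor$. The *ladder* consists of the objects
$$o_{j,i}=\sigma_j\,(-1;\ x_ju_i),\qquad0\le j<K,\quad1\le i\le N.$$
The vectors $u_i$ depend on the model.

- For probe algorithms, $u_i=e_i/\sqrt{2\ln N}\in\mathbb R^N$.
- For hashing schemes, $u_i=y_i/(\|y_i\|\sqrt{2\ln N})$, where the $y_i$ are independent standard Gaussian vectors in dimension $d'=d-1$, and $d'/\ln n\to\infty$.

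In both cases the norms are deterministic and equal $\sigma_j(1+o(1))$. Write $q=(X;g)$. Then $\max_i\langle u_i,g\rangle\to1$ in probability, and
$$\langle o_{j,i},q\rangle=\sigma_j\bigl(x_j\langle u_i,g\rangle-X\bigr).$$

The next two lemmas hold for the ladder and, with the same proofs, for the *flat* instance $\{(0;u_i)\}$. Fix $0<a<1$ and $0\le\rho<a^2$.

**Lemma 5.1.** *A probe algorithm of cost at most $n^\rho$ returns an object with $\langle u_i,g\rangle\ge a$ with probability $o(1)$.*

*Proof.* Condition on $X$ and on the algorithm's randomness. Let $I$ be the index $i$ of the returned object, and append $e_I$ as a final probe. By orthogonalizing and padding, we may assume that there are exactly $p\le n^\rho+1$ orthonormal probes $v_1,\dots,v_p\in\mathbb R^N$, with $e_I$ in their span. Their outcomes $\xi_t=\langle v_t,g\rangle$ are i.i.d. standard normal, and $v_t$ is determined by the earlier outcomes.

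Put $W_i=\sum_tv_{t,i}\xi_t$ and $V_i=\sum_tv_{t,i}^2$. Then $\sum_iV_i=p$, $W_I=g_I$ and $V_I=1$. With $\ell=a\sqrt{2\ln N}$, define
$$Q_i=\cosh(\ell W_i)\,e^{-\ell^2V_i/2}-1+\ell^2V_i/2\ \ge\ 0 .$$
The first term has mean 1, by successive conditioning. Hence $\mathbb E\sum_iQ_i=\ell^2p/2$. If $g_I\ge\ell$, then $Q_I\ge e^{\ell^2/2}/2-1$. Markov's inequality gives
$$\Pr[g_I\ge\ell]\le\frac{\ell^2p}{N^{a^2}-2}=o(1).\qquad\square$$

**Lemma 5.2.** *A hashing scheme of cost at most $n^\rho$ scans an object with $\langle u_i,g\rangle\ge a$ with probability $o(1)$.*

*Proof.* There is $\eta=o(1)$ such that, with probability $1-o(1)$, all of $\|g\|^2,\|y_1\|^2,\dots,\|y_N\|^2$ lie in $[(1-\eta)d',(1+\eta)d']$. Put $\omega=a\sqrt{2(1-\eta)\ln N/d'}=o(1)$. Call $(y,g)$ *close* if both squared norms lie in this range and $\langle y,g\rangle\ge\omega d'$. It suffices to show that the expected number of scanned entries forming a close pair is $o(1)$.

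On close pairs, the density of an $\omega$-correlated pair relative to an independent pair is
$$(1-\omega^2)^{-d'/2}\exp\Bigl(\frac{2\omega\langle y,g\rangle-\omega^2(\|y\|^2+\|g\|^2)}{2(1-\omega^2)}\Bigr)\ge N^{a^2-o(1)} .$$

Condition on $X$ and on the $J=n^{O(1)}$ pairs $(A_l,B_l)$. The event that $o_{j,i}$ is scanned in bucket $l$ is a product event in $(y_i,g)$. Let $p_{l,j}$ be its probability. The cost bound says that $N\,\mathbb E\sum_{l,j}p_{l,j}\le n^\rho$. By (F5) and the density bound, this event occurs with a close pair with probability at most $N^{-a^2+o(1)}p_{l,j}^{1/(1+\omega)}$.

For $p\in[0,1]$ and $P\ge1$, we have $p^{1/(1+\omega)}\le P^\omega(p+1/P)$. Take $P=KJN$, so that $P^\omega=n^{o(1)}$. Summing over $i,j,l$ gives at most $N^{-a^2+o(1)}(n^\rho+1)=o(1)$. □

### 5.2 Results

**Theorem 5.3.** *Let $0<c,\delta<1$. All three optimal exponents are at least $c^2$. If $\delta<1/2$, then also*

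1. *$\rho_{\rm ratio}\ge R_\delta^{-2/\lceil\ln\Lambda/\ln(1/c)\rceil}$ for $1<\Lambda<\infty$;*
2. *$\rho_{\rm thr}\ge R_\delta^{-2/K}$;*
3. *$\sqrt{\rho_{\rm shell}}\ge c+(1-c)R_\delta^{-1/K}$.*

*The same bounds hold for the cost exponents of hashing schemes, in every dimension $d$ with $d/\ln n\to\infty$.*

*Proof.* Consider an algorithm or scheme of cost at most $n^\rho$. If $\rho<c^2$, choose $\sqrt\rho<a<c$. On the flat instance, with probability $1-o(1)$, the optimum is $1+o(1)$ and the answer scores less than $a$. This fails $c$-AMIP search, and it fails any threshold in $(a/c,1)$.

For the ladder, put
$$F_b(X)=\max_j\sigma_j(bx_j-X).$$
Let $\sqrt\rho<a<1$, and apply Lemma 5.1 or 5.2 with a parameter strictly between $\sqrt\rho$ and $a$. There is then a constant $\varepsilon_0>0$ such that, with probability $1-o(1)$,
$$h(q)=F_1(X)+o(1),\qquad\text{score of the answer}\le F_a(X)-\varepsilon_0 .\tag{6}$$
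So, up to probability $o(1)$, $c$-AMIP search fails whenever $F_1(X)>0$ and $F_a(X)\le cF_1(X)$.

In each case below we take $x_j=x\theta^j$ for some $\theta\in(0,1)$. We choose $x$ so that the interval $(\theta^Kx,x)$ has Gaussian measure $\Delta(\theta^{-K})$.

(1) Let $K=\lceil\ln\Lambda/\ln(1/c)\rceil$, $\theta=a$ and $\sigma_j=c^{-j}$. The norm ratio tends to $c^{-(K-1)}<\Lambda$. Let $X\in(a^Kx,x)$, so that $F_1(X)>0$. The last term of $F_a(X)$ is negative, and every other term satisfies
$$\sigma_j(ax_j-X)=c\,\sigma_{j+1}(x_{j+1}-X)\le cF_1(X).$$
The failure probability is thus at least $\Delta(a^{-K})-o(1)$. If $\rho<R_\delta^{-2/K}$, we can choose $a$ so that $\Delta(a^{-K})>\delta$.

For (2) and (3), fix a small $\varepsilon>0$. Let $\sigma_j=3M^j$, where $M$ is a large power of two. For large $n$, the ladder has exactly $K$ shells. Put $t_j=\varepsilon\sigma_jx_j/2$ and $E_j=(\theta x_j,(1-\varepsilon)x_j)$. For $X\in E_j$:

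- $F_1(X)>2t_j$;
- the terms of $F_a(X)$ with index above $j$ are negative;
- the terms with index below $j$ are at most $\sigma_jx/M\le ct_j$, once $M$ is large.

(2) Take $\theta=a$. Then term $j$ is also negative on $E_j$. By (6), the answer fails the threshold $t_j$.

(3) Take $a>c$ and $\theta=(a-c)/(1-c)$. Then $ax_j-X\le c(x_j-X)$ on $E_j$, so $F_a\le cF_1$ there.

In both cases, the measure of $\bigcup_jE_j$ tends to $\Delta(\theta^{-K})$ as $\varepsilon\to0$. If $\rho$ is below the claimed bound, we can choose $a$ with $\theta<R_\delta^{-1/K}$. The failure probability then exceeds $\delta$. For hashing schemes, averaging over the $y_i$ gives a fixed database with this failure probability. □

**Theorem 5.4.** *For standard Gaussian queries and fixed $0<c,\delta<1$, the optimal exponents satisfy:*

1. *$\rho_{\rm thr}(c,\delta,K)=\max\{c^2,R_\delta^{-2/K}\}$ for every $K\ge1$.*
2. *If $\delta>1/2$, then $\rho_{\rm ratio}(c,\delta,\Lambda)=c^2$ for every $\Lambda\in[1,\infty]$.*
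3. *If $\delta<1/2$, then $\rho_{\rm ratio}(c,\delta,\infty)=1$ and*
$$\lim_{\Lambda\to\infty}\bigl(1-\rho_{\rm ratio}(c,\delta,\Lambda)\bigr)\ln\Lambda=2\ln(1/c)\ln R_\delta .$$
4. *If $\delta\le1/4$, then for every $K\ge1$,*
$$\frac{\delta(1-c)}{60K}\le1-\rho_{\rm shell}(c,\delta,K)\le\frac{20\,\delta(1-c)}{K}.$$

*Proof.* Combine Corollary 4.6 with Theorem 5.3, using $e^{-x}\ge1-x$. For (4), also use $1-\rho\le2(1-\sqrt\rho)$ and inequality (2). □

### 5.3 Consequences

The threshold $t=0$ gives a sharp geometric statement.

**Corollary 5.5.** *Fix $0<\rho<1$. Let $P$ be a cone defined by $n$ homogeneous linear inequalities, in any dimension. Some set of at most $n^\rho$ of these inequalities defines a cone $P'$ with*
$$\gamma(P'\setminus P)\le\Delta(\rho^{-1/2})+o(1).$$
*The constant $\Delta(\rho^{-1/2})$ cannot be lowered.*

*Proof.* Write $P=\{h\le0\}$ and $P'=\{h_S\le0\}$. Apply Theorem 4.3 with $T=\{0\}$, a small $\kappa$, and $a$ just below $\sqrt\rho$. Then average over $S$. For sharpness, scanning a fixed subsystem is a probe algorithm. On the ladder with $K=1$ and $a$ just above $\sqrt\rho$, (6) puts $q$ in $P'\setminus P$ whenever $X\in(ax,x)$, up to probability $o(1)$. □

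For instance, keeping $\sqrt n$ inequalities costs asymptotically $\Delta(\sqrt2)\approx0.083$ in the worst case.

The results also extend to biased queries. A nonsingular covariance $\Sigma$ reduces to the identity under $o\mapsto\Sigma^{1/2}o$, with norms measured after this map, so only the mean needs attention.

**Corollary 5.6.** *Fix $\beta\ge0$, and let each instance specify a query law $N(\mu,I)$ with $\|\mu\|\le\beta$. Parts 1–3 of Theorem 5.4 hold with $1/2$ replaced by $\Phi(\beta)$ and $\Delta(R)$ replaced by $\max_{x>0}[\Phi(Rx-\beta)-\Phi(x-\beta)]$, including in the definition of $R_\delta$.*

*Proof.* Let $\gamma=N(\mu,I)$, also in Algorithm 1, and take $\kappa\le\Phi(-\beta)/5$. Facts (F1)–(F4) are unchanged. Implication (1) holds for the density $\varphi(x-\beta)$, because $x\varphi(x-\beta)$ is unimodal.

Halfspaces through the origin now have measure in $[\Phi(-\beta),\Phi(\beta)]$. So we use $\Phi(\beta)+\kappa$ to define $\tau$ and the critical thresholds. In Theorem 4.3 we have $\gamma(H_j)\le\Phi(\beta-r_j)$. Defining $x_j$ by $\gamma(O_j)=\Phi(\beta-x_j)$ again gives $x_j\ge r_j$, and then $\gamma(I_j)\ge\Phi(\beta-x_j/a)$.

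In Theorem 4.5(3), fact (F2) replaces $3\kappa$ by $\Phi(\Phi^{-1}(3\kappa)+\beta)$, which still tends to 0 with $\kappa$. For the lower bounds, take $X\sim N(\beta,1)$. □

## 6 RELATED WORKS

Asymmetric hashing for MIP search was introduced by Shrivastava and Li [18] and simplified by Neyshabur and Srebro [16]. Partition by norm is the basis of H2-ALSH [11] and of Norm-Ranging LSH [19], and our shells follow [11]. Ahle et al. [1] distinguish signed from unsigned search, and Chen [5] characterizes the approximability of the Boolean batch problem. Their hardness results are conditional and concern worst-case queries. We know of no published matching bounds for signed search in terms of failure probability and norm range.

Keeping the maximizers of random directions is an old idea. It appears in the pixel purity index [4], and Graham and Oberman [10] analyze it with error bounds that deteriorate with the dimension. Zeighami and Wong [20] study how to compute a subset of small average regret. Our contribution is the analysis of this index and the proof of its optimality.

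The closest mathematical work is by De, Nadimpalli, O'Donnell and Servedio [8]; see also Nadimpalli [15]. They approximate a Gaussian supremum by a bounded number of *shifted* linear forms. This estimates the value of the optimum but does not produce an object attaining it, and they show that shifts cannot be avoided at bounded size. Corollary 5.5 gives, for cones, the exact price of using only the original forms. Our ladder uses their device of simulating a constant by a maximum of many small Gaussians.

Several other ingredients have precedents. The exchangeability bound in Lemma 4.1 is the one used for stable committees [6]. Deep points are a variant of zonoid depth regions [12]. Lemma 5.1 spreads a sensing budget over coordinates, as in adaptive sensing bounds [3]. Lemma 5.2 follows the hypercontractive method of [2].

## 7 CONCLUSIONS

For Gaussian queries in unrestricted dimension, the range of the norms is an intrinsic parameter of signed $c$-AMIP search. With centered queries, it has no effect on the optimal exponent when the required success probability is below $1/2$. Above $1/2$, the best possible saving in the exponent is asymptotically inversely proportional to its logarithm, with an explicit constant.

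We have not determined the exact $c$-AMIP exponent for a fixed $\Lambda$ when $\delta\le1/2$. In dimension $n^{o(1)}$, our lower bounds cover only the hashing model. The results are asymptotic, and we make no claim about running times at practical sizes.
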